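# The sharp efficiency of averaging over all optimal graphs in change-point detection with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests are usually built on a minimum spanning tree, which for discrete data is far from unique. A standard remedy averages the statistic over the optimal trees, but it has not been known how much power a better treatment of ties could gain. We prove that, on every dataset and for every weighting of edges by length, the leading variance factor of the average is at most twice that of the best tie rule. The constant two cannot be improved. Against smooth local changes, averaging therefore has efficiency at least $1/\sqrt2$, while a single tree and the union of all trees can have efficiency tending to zero. The result rests on a new inequality for random spanning trees: in any connected multigraph, two independent uniform spanning trees share, in expectation, at most twice as many edges as two independent trees from any other distribution. We also show that one computable number determines how much the $p$-value varies over randomly chosen trees, and whether a deliberate choice of tree can force a rejection.

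## 1 Introduction

### 1.1 Background

Let $y_1,\dots,y_n$ be independent observations in a space with a dissimilarity $d$. The null hypothesis $H_0$ states that they have a common distribution. Under the single change-point alternative, $y_i\sim F_0$ for $i\le\tau$ and $y_i\sim F_1$ for $i>\tau$, where $\tau$ and $F_0\ne F_1$ are unknown.

Graph-based methods join similar observations by edges and look for a time that few edges cross. They grew out of the two-sample test of Friedman and Rafsky (1979), and were developed for change-points by Chen and Zhang (2015) and Chu and Chen (2019). The usual graph is a minimum spanning tree (MST).

### 1.2 Graph-based change-point methods and ties

For networks, categorical vectors and other discrete objects, observations repeat and distances coincide. There can then be exponentially many MSTs, and the choice matters. On one sequence of phone-call networks, Song and Chen (2022) obtained $p$-values 0.44, 0.02 and 0.88 from the weighted edge-count scan on three MSTs. Following Chen and Zhang (2013) and Zhang and Chen (2022), they proposed to average over the optimal graphs or to take their union, and derived the null distributions.

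This removes the ambiguity, but does not say whether either remedy is a good one. Every probability distribution on the MSTs defines a test, and the uniform distribution is not chosen with power in mind. It can also be very uneven. Take a long path with each edge repeated $k$ times, and add one edge between its ends. The trees can be weighted so that no edge has probability above $1/k$, yet almost all trees contain the added edge. So the uniform average cannot be compared with its competitors edge by edge.

### 1.3 Our contribution

We compare averaging with every other way of resolving ties among MSTs.

1. The leading variance factor of the average is at most twice the smallest attainable one, and two is the best constant (Theorems 4.1 and 4.2). No condition is placed on the data, the dissimilarity or the pattern of ties.
2. All tie rules carry the same signal against smooth changes. The variance bound thus becomes a lower bound of $1/\sqrt2$ on the asymptotic efficiency of averaging (Corollary 4.10), in the spirit of the bound of Hodges and Lehmann (1956) for the Wilcoxon test.
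3. Let $\Delta$ be the expected number of edges of one random MST that are missing from another. We show that $\Delta$ governs the sensitivity of the test to the choice of tree, with thresholds at $\sqrt n$ and $n$ (Theorems 5.1 and 5.2).

Proofs are given in the Supplement at the end of the paper.

## 2 Notations and related existing works

An edge is a pair $e=\{i,j\}$ of indices, with length $d_e=d(y_i,y_j)$. Let $\mathcal T$ be the set of all MSTs. For a length $r$, contract each connected component of $\{e:d_e<r\}$ to a node, join the nodes by the edges of length $r$, and discard loops. We call the nontrivial connected components of these multigraphs the *tie blocks*. By Kruskal's algorithm, the MSTs are exactly the unions of one spanning tree from each tie block.

For a connected multigraph $G$, let $P(G)$ be the convex hull of the indicator vectors of its spanning trees. Let $R_e$ be the effective resistance between the ends of $e$ when every edge has unit conductance. We use three facts about a uniform spanning tree $T$ (Lyons and Peres, 2016, Ch. 4; Hough et al., 2006):

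- $\mathrm{pr}(e\in T)=R_e$;
- distinct edges are negatively correlated;
- the number of edges of $T$ in a fixed set is distributed as a sum of independent Bernoulli variables.

The last two also hold for a uniformly chosen MST, since its blocks are independent.

If a random tree has edge probabilities $x\in P(G)$, two independent copies share $\sum_e x_e^2$ edges in expectation. The minimizer of this sum is the lexicographically optimal base of Fujishige (1980), studied as the minimum expected overlap problem by Albin et al. (2021). We know of no earlier bound, valid for all multigraphs, on how far the uniform distribution can be from this minimum. Edge frequencies over all MSTs were computed from Kirchhoff's theorem by Teixeira et al. (2015), and Djolonga and Krause (2017) used random spanning trees to smooth the Friedman–Rafsky statistic.

Local power of graph-based two-sample tests for continuous data was studied by Bhattacharya (2019). Wu et al. (2026) derive null limits of edge-count scans under a spectral condition. Our Theorem 4.7 is a version of such a limit under alternatives, and its proof uses the central limit theorem of de Jong (1987).

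## 3 Proposed tests

### 3.1 Scan statistics for a tie rule

A *tie rule* selects a vector $p=(p_e)$ in the convex hull of $\mathcal T$. It may use the pooled sample and independent randomization, but not the time order. A single MST chosen in this way is a tie rule. So is the averaging statistic of Song and Chen (2022) when their graph $C_0$ is an MST of the distinct values.

We allow a weight $\varphi(d_e)\ge0$ depending on length; the usual statistics have $\varphi\equiv1$. Let $W$ be the symmetric matrix with zero diagonal and entries $W_e=\varphi(d_e)p_e$. Write $a_i$ for its row sums and $\|W\|$ for its spectral norm. With $w(t)=(t-1)/(n-2)$, define

$$R_1(t)=\sum_{i<j\le t}W_{ij},\qquad R_2(t)=\sum_{t<i<j}W_{ij},\qquad R_w(t)=\{1-w(t)\}R_1(t)+w(t)R_2(t).$$

Let $Z_w(t)$ be $R_w(t)$ standardized under the permutation null distribution. The test rejects for large values of $\max_{n_0\le t\le n_1}Z_w(t)$, where $n_0/n\to x_0$, $n_1/n\to x_1$ and $0<x_0<x_1<1$.

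The permutation mean of $R_w(t)$ is the same for all tie rules. Its permutation variance is

$$\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\left\{V(p)-\frac{\sum_i a_i^2}{n-2}+\frac{(\sum_i a_i)^2}{2(n-1)(n-2)}\right\},\tag{1}$$

where

$$V(p)=\sum_e\varphi(d_e)^2p_e^2 .$$

The last two terms in braces are $O(\|W\|^2)$, and are negligible under Condition 4.5 below. We call $V(p)$ the *variance factor* of the rule.

### 3.2 The average and the best rule

Let $\bar p_e$ be the fraction of all MSTs that contain $e$. It is the effective resistance of $e$ in its tie block, or zero if $e$ lies in no block. One matrix inversion per block thus gives $\bar p$, in $O(n^3)$ operations altogether.

Suppose that the distinct values have a unique MST and multiplicities $m_k$. Then $\bar p_e=2/m_k$ within value $k$, and $\bar p_e=1/(m_um_v)$ between adjacent values $u$ and $v$. These are the averaging weights of Song and Chen (2022).

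Let $p^*$ be the unique minimizer of $\sum_e p_e^2$ over the convex hull of $\mathcal T$. The minimization separates over tie blocks, and $\varphi(d_e)$ is constant on each block. Hence $p^*$ minimizes $V$ for every $\varphi$. We define the *efficiency* of a rule as $\{V(p^*)/V(p)\}^{1/2}$, and justify the name in Section 4.2.

## 4 Optimality of averaging

### 4.1 The variance factor

Our main result concerns spanning trees in general.

**Theorem 4.1.** *For every connected multigraph $G$ without loops and every $x\in P(G)$,*

$$\sum_e R_e^2\le 2\sum_e x_e^2 .$$

*The constant 2 cannot be replaced by a smaller one.*

The proof, in Supplement A, computes the left side by eliminating vertices one at a time. This produces a quantity that does not depend on the order of elimination, and that falls by at most $R_e$ when an edge $e$ is contracted.

**Theorem 4.2.** *For every dataset, every $\varphi$ and every tie rule $p$,*

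$$V(\bar p)\le 2V(p).$$

*Thus averaging has efficiency at least $1/\sqrt2$. No smaller constant than 2 is valid for all finite metric spaces and all $\varphi$.*

When $\varphi\equiv1$, the variance factor has a simple description. Let $k_i$ be the number of observations tied as nearest neighbours of $y_i$.

**Theorem 4.3.** *If $\varphi\equiv1$, then*

$$\frac12\sum_{i=1}^n\frac1{k_i}\le V(p^*)\le V(\bar p)\le4\sum_{i=1}^n\frac1{k_i+1}.$$

Theorems 4.2 and 4.3 are proved in Supplement B. For $\varphi\equiv1$, Theorem 4.3 alone would give Theorem 4.2 with the constant 8. It gives no comparison within an individual tie block, which general $\varphi$ requires.

*Remark 1.* A $k$-edge-connected multigraph on $N$ vertices has a point $x\in P(G)$ with all $x_e\le2/k$. To see this, double its edges and apply the Nash-Williams–Tutte tree-packing theorem. By Theorem 4.1, two independent uniform spanning trees therefore share at most $4(N-1)/k$ edges in expectation.

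### 4.2 Local power

Fix $\gamma\in(x_0,x_1)$ and let $F_0,F_1$ depend on $n$. We take $\tau$ to be Binomial$(n,\gamma)$. The pooled sample is then an independent sample from $\mu=\gamma F_0+(1-\gamma)F_1$. Put

$$\theta=\gamma\frac{dF_0}{d\mu}-\gamma,\qquad\delta_n=\frac{\int\theta^2\,d\mu}{\gamma(1-\gamma)},\qquad B(p)=\sum_{i<j}W_{ij}\,\theta(y_i)\theta(y_j).$$

Here $\delta_n$ is the divergence that appears in the limit theorem of Henze and Penrose (1999). We call $B(p)$ the *signal* of the rule. We work under the following conditions.

**Condition 4.4.** $\sup_y|\theta(y)|\to0$.

**Condition 4.5.** $(1+n\delta_n)\|W\|^2=o_p\{V(p)\}$.

**Condition 4.6.** $B(p)/\{\gamma(1-\gamma)V(p)^{1/2}\}\to\lambda$ in probability, for a finite $\lambda$.

Let $Z_w^*$ be the continuous centred Gaussian process with covariance

$$\rho_w^*(u,v)=\frac{(u\wedge v)\{1-(u\vee v)\}}{(u\vee v)\{1-(u\wedge v)\}},$$

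and let $b_\alpha$ be the upper $\alpha$ quantile of its maximum over $[x_0,x_1]$.

**Theorem 4.7.** *Under Conditions 4.4–4.6, the process $Z_w(\lfloor nu\rfloor)$ converges weakly to $Z_w^*(u)+\lambda\rho_w^*(u,\gamma)$ on compact subintervals of $(0,1)$. The power of the level-$\alpha$ permutation test converges to*

$$\mathrm{pr}\Big[\max_{x_0\le u\le x_1}\{Z_w^*(u)+\lambda\rho_w^*(u,\gamma)\}>b_\alpha\Big],$$

*which increases with $\lambda$.*

We next compare the signals of different rules. The sum over $T$ in the following condition is the same for every $T\in\mathcal T$.

**Condition 4.8.** $\varphi\equiv1$, $n\delta_n\to\infty$, and $|\theta(y)-\theta(y')|\le L_nd(y,y')$ with $L_n^2\sum_{e\in T}d_e^2=o_p(n\delta_n)$.

**Theorem 4.9.**

1. *Under Conditions 4.4 and 4.8, $B(p)=\gamma(1-\gamma)\,n\delta_n\{1+o_p(1)\}$, uniformly over all tie rules.*
2. *Fix $\mu$, and draw $\theta$ from a prior under which $E\{\theta(y)\theta(y')\}$ depends only on $d(y,y')$. Then, for every $\varphi$ and every pooled sample, the prior mean of $B(p)$ is the same for all tie rules.*

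**Corollary 4.10.** *Assume Conditions 4.4 and 4.8. Suppose that Conditions 4.5 and 4.6 hold for a rule $p$ with limit $\lambda$, and for $\bar p$ with limit $\bar\lambda$. Then $\lambda=\lim n\delta_n/V(p)^{1/2}$ and $\bar\lambda\ge\lambda/\sqrt2$.*

The corollary follows at once from Theorems 4.2 and 4.9. In words, averaging at divergence $\sqrt2\,\delta_n$ is asymptotically at least as powerful as any such rule at divergence $\delta_n$. Part 2 of Theorem 4.9 needs no smoothness. It applies, for example, to networks under the Hamming distance with any prior that is invariant under the isometries of the cube. Theorems 4.7 and 4.9 are proved in Supplement C.

*Remark 2.* Condition 4.5 excludes dominant hubs, but permits heavy repetition. Let $\mu$ be uniform on $\{1/J,\dots,1\}$, with $J\to\infty$ and $J=o(n/\log n)$, and let $\theta(y)=\epsilon_n\cos(2\pi y)$. With $\varphi\equiv1$, averaging has $\|W\|\le4$ and $V(\bar p)\sim2J$ with probability tending to one. All the conditions hold when $n\delta_n/\sqrt J$ has a positive finite limit.

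### 4.3 A single tree and the union

Let $\varphi\equiv1$. A single tree has $V=n-1$. By Theorem 4.3, its efficiency is of the exact order $(n^{-1}\sum_i1/k_i)^{1/2}$. It tends to zero if and only if most observations have many tied nearest neighbours. In Remark 2, a single tree needs a divergence of order $n^{-1/2}$, against $\sqrt J/n$ for averaging.

The union gives weight one to every edge that lies in some MST. It is not a tie rule, but the proof of Theorem 4.7 applies to any weight matrix computed from the pooled sample. So we can compare standardized signals.

Consider a sample on the line with $J$ values observed twice and, to their right, $J$ values observed $M$ times. Let a smooth change be confined to the first $J-1$ values, and write $\|\theta\|^2=\sum_i\theta(y_i)^2$.

- The union has degree at most five where $\theta\ne0$. So its signal is at most $5\|\theta\|^2/2$, while its variance factor is at least $JM(M-1)/2$.
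- Averaging has signal $\{1+o(1)\}\|\theta\|^2$ and variance factor at most $6J$.

The standardized signal of the union is thus smaller by a factor of order at least $M$.

## 5 Variability of the test over optimal graphs

In this section $\varphi\equiv1$, the pooled samples are fixed, and the time order follows the permutation null distribution. A superscript indicates the rule used. Define

$$\Delta=\sum_e\bar p_e(1-\bar p_e)=n-1-V(\bar p).$$

This is the expected value of $|T\setminus T'|$ for two independent uniform MSTs. We first consider trees chosen at random.

**Theorem 5.1.** *Suppose that $\max_i\sum_j\bar p_{ij}=o(n)$ and $\Delta/n\to1-\rho$. Let $T_1,\dots,T_m$ be independent uniform MSTs. Then the processes $Z_w^{T_j}(\lfloor nu\rfloor)$ converge jointly to*

$$\rho^{1/2}Z_0^*(u)+(1-\rho)^{1/2}Z_j^*(u),\qquad j=1,\dots,m,$$

*where $Z_0^*,\dots,Z_m^*$ are independent copies of $Z_w^*$.*

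When $\rho=0$, different trees give asymptotically independent $p$-values on the same data. The next theorem covers trees chosen with knowledge of the time order, and needs no condition on the data.

**Theorem 5.2.**

1. *There is an MST $T_0$ such that $|T\setminus T_0|\le6\Delta$ for every $T\in\mathcal T$. Hence $|R_w^T(t)-R_w^{T_0}(t)|\le6\Delta$ for every $T$, $t$ and time order.*
2. *There is $c=c(x_0,x_1)>0$ such that, for large $n$ and each $t\in[n_0,n_1]$, with probability at least $c$,*

$$\max_{T\in\mathcal T}R_w^T(t)\ge R_w^{\bar p}(t)+c\Delta,\qquad\min_{T\in\mathcal T}R_w^T(t)\le R_w^{\bar p}(t)-c\Delta .$$

By (1), every rule has null standard deviation $O(\sqrt n)$. If $\Delta/\sqrt n\to\infty$, then with probability bounded away from zero some MST makes $Z_w(t)$ exceed any fixed threshold, although there is no change.

If instead $\Delta=o(\sqrt n)$ and the degree condition of Theorem 5.1 holds, then part 1 shows that all MSTs have maximum degree $o(n)$. The braces in (1) are then $n\{1+o(1)\}$ for all of them, so they all give the same scan up to $o_p(1)$. Table 1 collects these conclusions. The proofs are in Supplement D.

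*Table 1. Effect of the choice of MST when the averaged degrees are $o(n)$.*

| Size of $\Delta$ | Two random trees | A tree chosen using the time order |
|---|---|---|
| $\Delta\ll\sqrt n$ | Agree | Has no effect |
| $\sqrt n\ll\Delta\ll n$ | Agree | Can force a false rejection |
| $\Delta\sim(1-\rho)n$, $\rho<1$ | Have correlation $\rho$ | Can force a false rejection |

## 6 Discussion

Our results favour averaging over the union, and support averaging over all MSTs, including those that arise from ties among distances between distinct values. The same computation yields $\Delta$, which can be reported with the $p$-value.

The optimality proved here is among tie rules for the weighted edge-count scan, not among all tests. The difference statistic and $k$-MSTs are not covered. The example showing that 2 is sharp in Theorem 4.2 uses a nonconstant $\varphi$, and the best constant for $\varphi\equiv1$ may be smaller.

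## Supplement A. Proof of Theorem 4.1

### A.1 Eliminating one vertex

Consider a connected network with conductances $c_{xy}\ge0$, Laplacian $L$ and effective resistances $R_{xy}$. Define

$$\Lambda=\sum_{x<y}c_{xy}R_{xy}^2,\qquad\kappa_x=1-\frac12\sum_yc_{xy}R_{xy}.$$

A multigraph is a network whose conductances are the edge multiplicities, and then $\Lambda=\sum_eR_e^2$. The vector $\kappa$ is the resistance curvature of Devriendt and Lambiotte (2022). The second identity in Lemma A.1 is known in that literature, and we include its proof.

Fix a vertex $m$, and let $S$ be the set of the other vertices. Put $D=\sum_xc_{mx}$ and $\pi_x=c_{mx}/D$. *Eliminating* $m$ gives the network on $S$ with conductances $c'_{xy}=c_{xy}+D\pi_x\pi_y$, whose Laplacian $L'$ is a Schur complement of $L$. For any vector $b$ with sum zero,

$$b^{\mathsf T}L^+b=\frac{b_m^2}{D}+b'^{\mathsf T}L'^+b',\qquad b'_x=b_x+\pi_xb_m .\tag{2}$$

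In particular, resistances within $S$ are unchanged.

Let $\Gamma=(L_{SS})^{-1}$ be the Green matrix grounded at $m$. Then $\Gamma_{xx}=R_{mx}$ and $R_{xy}=\Gamma_{xx}+\Gamma_{yy}-2\Gamma_{xy}$. Since $L_{SS}\mathbf 1=D\pi$, we also have

$$\sum_y\Gamma_{xy}\pi_y=1/D\qquad(x\in S).\tag{3}$$

Define

$$f=\frac2D-D\sum_{x,y\in S}\pi_x\pi_y\Gamma_{xy}^2 .\tag{4}$$

**Lemma A.1.** *With primes denoting the network after elimination,*

$$\Lambda-\Lambda'=2f-\frac{4\kappa_m^2}{D},\qquad\kappa'_x=\kappa_x+\pi_x\kappa_m .$$

*Proof.* Let $X,Y$ be independent with law $\pi$, and put $A=E\Gamma_{XX}$. Then $\kappa_m=1-DA/2$. By the definition of $c'$,

$$\Lambda-\Lambda'=D\Big\{E\Gamma_{XX}^2-\tfrac12E(\Gamma_{XX}+\Gamma_{YY}-2\Gamma_{XY})^2\Big\}.$$

By (3), $E(\Gamma_{XX}\Gamma_{XY})=A/D$. Expanding the square gives

$$\Lambda-\Lambda'=D\Big(-A^2+\frac{4A}D-2E\Gamma_{XY}^2\Big)=2f-D\Big(A-\frac2D\Big)^2 ,$$

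which is the first identity.

Again by (3), $\sum_y\pi_yR_{xy}=R_{mx}+A-2/D$. Hence

$$\kappa'_x-\kappa_x=\tfrac12D\pi_x\Big(R_{mx}-\sum_y\pi_yR_{xy}\Big)=\pi_x\Big(1-\frac{DA}2\Big).\qquad\square$$

### A.2 A quantity that does not depend on the order

Order the vertices as $v_1,\dots,v_N$, and eliminate $v_N,v_{N-1},\dots,v_2$ in turn. Let $f_i$ be the value of (4) when $v_i$ is eliminated, and put

$$\Phi=\sum_{i=2}^Nf_i .$$

The term $f_i$ depends only on $v_i$ and the set $\{v_1,\dots,v_{i-1}\}$. In the last step $\Gamma=1/D=R_{v_1v_2}$, so $f_2=R_{v_1v_2}$.

**Lemma A.2.** *The value of $\Phi$ does not depend on the order of the vertices, and $\Lambda\le2\Phi$.*

*Proof.* By Lemma A.1, elimination preserves $\sum_x\kappa_x$. This sum equals one when a single vertex remains. So $b=\kappa-\mathbf 1_{v_1}$ has sum zero, and under elimination it transforms as in (2). Summing the first identity of Lemma A.1 over all steps and using (2), we get

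$$\Lambda=2\Phi-4\,(\kappa-\mathbf 1_{v_1})^{\mathsf T}L^+(\kappa-\mathbf 1_{v_1}).$$

Thus $\Lambda\le2\Phi$, and $\Phi$ depends on the order only through $v_1$. Exchanging $v_1$ and $v_2$ changes no $f_i$, so $\Phi$ does not depend on $v_1$ either. $\square$

### A.3 Contracting an edge

**Lemma A.3.** *Let $G/e$ be obtained from $G$ by identifying the ends of $e$ and deleting loops. Then $\Phi(G)\le R_e+\Phi(G/e)$.*

*Proof.* By Lemma A.2, we may take $v_1,v_2$ to be the ends of $e$. Then $f_2=R_e$. Order $G/e$ with the merged vertex first, followed by $v_3,\dots,v_N$. Let $\hat f_i$ be its term for $v_i$. It suffices to show that $f_i\le\hat f_i$ for $i\ge3$.

Elimination minimizes the Dirichlet energy over the values at the eliminated vertices. It therefore commutes with identifying $v_1$ and $v_2$. So when $v_i$ is eliminated, the two networks have the same $D$, and their vectors $\pi$ differ only by merging the first two coordinates.

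Let $S=\{v_1,\dots,v_{i-1}\}$, and let $H$ be the matrix that lifts a function on the merged set to $S$. The Green matrix of the contracted network, lifted to $S$, is

$$\hat\Gamma=H(H^{\mathsf T}\Gamma^{-1}H)^{-1}H^{\mathsf T}.$$

The matrix $\Gamma^{-1/2}\hat\Gamma\,\Gamma^{-1/2}$ is an orthogonal projection, so $0\preceq\hat\Gamma\preceq\Gamma$.

With $\Pi=\mathrm{diag}(\pi)$, the double sum in (4) is the squared Frobenius norm of $\Pi^{1/2}\Gamma\Pi^{1/2}$. For the contracted network it is that of $\Pi^{1/2}\hat\Gamma\Pi^{1/2}$. This norm is monotone on positive semidefinite matrices. Hence $f_i\le\hat f_i$. $\square$

### A.4 Comparison with the minimum overlap

Let $q(G)=\min_{x\in P(G)}\sum_ex_e^2$.

**Lemma A.4.** *Every connected loopless multigraph with at least two vertices has an edge $e$ such that $R_e+q(G/e)\le q(G)$.*

*Proof.* Let $x$ be the minimizer, and write $x=E\mathbf 1_T$ for a random spanning tree $T$. Optimality gives $\langle x,\mathbf 1_{T'}\rangle\ge\langle x,x\rangle$ for every spanning tree $T'$. Also $E\langle x,\mathbf 1_T\rangle=\langle x,x\rangle$. So $T$ is almost surely a minimum spanning tree for the costs $x$.

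Let $s=\min_gx_g$ and $F=\{g:x_g=s\}$. Let $r$ be the number of edges in a maximal forest of $F$. By Kruskal's algorithm, $T$ has exactly $r$ edges in $F$, so $s|F|=r$. A uniform spanning tree has at most $r$ edges in $F$, so $\sum_{g\in F}R_g\le s|F|$. Therefore some $e\in F$ has $R_e\le s$.

Delete from $T$ one edge of its path between the ends of $e$. The result is a spanning tree of $G/e$. Its edge probabilities $x'$ satisfy $0\le x'\le x$ and $\sum_g(x_g-x'_g)=1$. Hence

$$q(G)-q(G/e)\ge\sum_g(x_g-x_g')(x_g+x_g')\ge s\ge R_e .\qquad\square$$

Both $\Phi$ and $q$ vanish on a single vertex. By induction, Lemmas A.3 and A.4 give $\Phi(G)\le q(G)$. Lemma A.2 then yields

$$\sum_eR_e^2=\Lambda\le2\Phi(G)\le2q(G).$$

### A.5 Sharpness

Fix a rational $\epsilon>0$. We build networks $N_j$ with two terminals and terminal resistance $r_j$. Let $N_0$ be a single edge of conductance one, which we call a base edge. To form $N_{j+1}$, place $m_j$ copies of $N_j$ in series, and join the two ends by a new edge of conductance $\epsilon/(m_jr_j)$.

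The base edges of $N_j$ form a spanning path. If it has $\ell_j$ edges, then $r_j/\ell_j=(1+\epsilon)^{-j}$.

The new edge contributes $\epsilon m_jr_j/(1+\epsilon)^2$ to $\Lambda(N_{j+1})$. Each copy of $N_j$ sees the same external resistance between its terminals, and this is at least $(m_j-1)r_j$. So its internal resistances converge to those of $N_j$ as $m_j\to\infty$. Consequently,

$$\frac{\Lambda(N_{j+1})}{\ell_{j+1}}\to\frac{\Lambda(N_j)}{\ell_j}+\frac{\epsilon}{(1+\epsilon)^{j+2}} .$$

By taking $J$ and then the successive $m_j$ large, we can bring $\Lambda(N_J)/\ell_J$ arbitrarily close to $1+1/(1+\epsilon)$.

Multiply all conductances by a common denominator $M$ to obtain a multigraph. It has $\sum_eR_e^2=\Lambda(N_J)/M$. Choosing uniformly among the $M$ copies of each base edge shows that $q\le\ell_J/M$. Letting $\epsilon\to0$ completes the proof. $\square$

## Supplement B. Proofs of Theorems 4.2 and 4.3

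*Proof of Theorem 4.2.* On a tie block $G$, the vector $\bar p$ equals $(R_e)$ and $p$ lies in $P(G)$. Apply Theorem 4.1, multiply by the constant value of $\varphi^2$ on the block, and sum over blocks.

For sharpness, take a connected loopless multigraph $G$, and create one observation for each end of each edge. Put distance 2 between ends at the same vertex, 3 between the two ends of an edge, and 4 otherwise. This is a metric, and its only tie block of length 3 is $G$. Take $\varphi$ to be the indicator of length 3. $\square$

*Proof of Theorem 4.3.* Every MST joins $i$ to one of its nearest neighbours. So any rule has total weight at least one on those $k_i$ edges, and their squares sum to at least $1/k_i$. An edge is counted for at most two observations, which gives the lower bound.

For the upper bound we adapt a resistance estimate of Coppersmith et al. (1996). For $e=\{i,j\}$, define

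$$l_e=\frac{1\{j\text{ is a nearest neighbour of }i\}}{k_i+1}+\frac{1\{i\text{ is a nearest neighbour of }j\}}{k_j+1}.$$

We claim that $\bar p_e\ge l_e$. If $j$ is a nearest neighbour of $i$, then $i$ is by itself a node of degree $k_i$ in the block of $e$. So $\bar p_e\ge1/k_i$.

Suppose that the relation is mutual. If $k_i=k_j=1$, then $\bar p_e=1=l_e$. Otherwise, shorting all other nodes of the block together gives

$$\bar p_e\ge\frac{k_i+k_j-2}{k_ik_j-1}\ge\frac1{k_i+1}+\frac1{k_j+1}.$$

The last inequality reduces to $(k_i-k_j)^2\ge0$. This proves the claim.

Put $K=\sum_i1/(k_i+1)$. Then $\sum_el_e=n-K$, so $\sum_e(\bar p_e-l_e)=K-1$. Also $\sum_el_e^2\le2\sum_ik_i/(k_i+1)^2\le2K$. Since $\bar p_e+l_e\le2$, we obtain $V(\bar p)\le2K+2(K-1)$. $\square$

## Supplement C. Proofs of Theorems 4.7 and 4.9

### C.1 Preliminaries

Put $a_\bullet=\sum_ia_i$. Let $\tilde W$ have zero diagonal and off-diagonal entries

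$$\tilde W_{ij}=W_{ij}-\frac{a_i+a_j}{n-2}+\frac{a_\bullet}{(n-1)(n-2)} .$$

Its rows sum to zero. Since $R_2(t)=R_1(t)+a_\bullet/2-\sum_{i\le t}a_i$, we have

$$R_w(t)-E\{R_w(t)\}=\sum_{i<j\le t}\tilde W_{ij}.\tag{5}$$

The braces in (1) equal $\sum_{i<j}\tilde W_{ij}^2$. Formula (1) follows by squaring (5) and using the zero row sums. From $\|a\|\le\sqrt n\,\|W\|$ we get $\|\tilde W\|=O(\|W\|)$.

Let $h(u)=\min\{u/\gamma,(1-u)/(1-\gamma)\}$.

**Lemma C.1.** *Let $U_1,\dots,U_n$ be independent, with $\mathrm{pr}(U_i\le u)=u+\theta_ih(u)$ and $\max_i|\theta_i|\to0$. Put $\xi_i(u)=1(U_i\le u)-\mathrm{pr}(U_i\le u)$. Let $M^1,\dots,M^m$ be symmetric matrices with zero diagonal, such that $\|M^a\|\to0$ and $\sum_{i<j}M^a_{ij}M^b_{ij}\to C_{ab}$. Then the processes*

$$X_a(u)=\sum_{i<j}M_{ij}^a\,\xi_i(u)\xi_j(u)$$

*converge jointly in $D[0,1]$ to a continuous centred Gaussian process with covariance $C_{ab}(u\wedge v)^2\{1-(u\vee v)\}^2$.*

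*Proof.* The covariances converge as stated. A linear combination of finitely many values has the form $\sum_{i<j}H_{ij}$, where $H_{ij}=\sum_rN^r_{ij}\xi_i(u_r)\xi_j(u_r)$. The matrices $N^r$ have bounded Frobenius norms and vanishing spectral norms. We may assume that the limiting variance $\sigma^2$ is positive.

Each $H_{ij}$ has mean zero given either argument. By de Jong (1987, Theorem 2.1), the sum is asymptotically normal if $\max_i\sum_jEH_{ij}^2\to0$ and its fourth moment tends to $3\sigma^4$. The first requirement holds because row norms are bounded by the spectral norm.

In the fourth moment, only multigraphs with four edges and no vertex of degree one contribute. They are of three kinds.

- Pairs of disjoint doubled edges contribute $3\sigma^4+o(1)$.
- Quadrupled edges, adjacent doubled edges and triangles with a doubled edge contribute $o(1)$. Each such sum is bounded by a constant times a squared row norm times a squared Frobenius norm.
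- Four-cycles contribute, up to terms of the preceding kind, finitely many traces $\mathrm{tr}(N^{r_1}D_1N^{r_2}D_2N^{r_3}D_3N^{r_4}D_4)$ with bounded diagonal matrices $D_k$. Bounding two factors in spectral norm and two in Frobenius norm shows that these tend to zero.

So the finite-dimensional distributions converge.

For tightness, take $u<v<u'$ and put $\eta=u'-u$. We can write

$$X_a(v)-X_a(u)=\sum_{i\ne j}M^a_{ij}\alpha_i\beta_j,\qquad\alpha_i=\xi_i(v)-\xi_i(u),\quad\beta_j=\tfrac12\{\xi_j(u)+\xi_j(v)\}.$$

Write the increment over $(v,u']$ in the same way, with $\alpha_i'$ and $\beta'_j$. All these variables are bounded and centred. Moreover, $E|\alpha_i|$ and $E|\alpha_i'|$ are $O(\eta)$. Since $U_i$ cannot fall in both intervals, $E|\alpha_i\alpha_i'|=O(\eta^2)$.

Expand the product of the two squared increments. Every term contains a factor $\alpha_i$ and a factor $\alpha'_j$, so its expectation is $O(\eta^2)$. Only the multigraphs listed above contribute, and their absolute coefficients sum to $O(\|M^a\|_F^4)$. The expected product is therefore $O(\eta^2)$. This is the tightness criterion of Billingsley (1999, Theorem 13.5). $\square$

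### C.2 Proof of Theorem 4.7

Generate independent pairs $(y_i,U_i)$ with $U_i$ uniform on $(0,1)$. Let $y_i\sim F_0$ if $U_i\le\gamma$, and $y_i\sim F_1$ otherwise. Sorting by $U_i$ gives the model of Section 4.2. Given the pooled sample and $W$, the $U_i$ are as in Lemma C.1 with $\theta_i=\theta(y_i)$. We argue conditionally, passing to subsequences along which the conditions hold almost surely.

Let $N(u)$ be the number of $U_i\le u$. By (5) and the zero row sums, the centred statistic at time $N(u)$ equals

$$\sum_{i<j}\tilde W_{ij}\,\xi_i(u)\xi_j(u)+h(u)\sum_i(\tilde W\theta)_i\,\xi_i(u)+\tfrac12h(u)^2\,\theta^{\mathsf T}\tilde W\theta .\tag{6}$$

Write $V=V(p)$. Condition 4.5 gives $\sum_{i<j}\tilde W_{ij}^2\sim V$. So Lemma C.1 applies to the first term of (6), divided by $\sqrt V$.

Since $\int\theta\,d\mu=0$, both $\|\theta\|$ and $\sum_i\theta_i$ are $O_p\{(n\delta_n)^{1/2}\}$. By symmetrization and Lévy's inequality, the supremum of the second term of (6) is $O_p(\|\tilde W\theta\|)$. This is $o_p(\sqrt V)$ by Condition 4.5.

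For the third term,

$$\tfrac12\theta^{\mathsf T}\tilde W\theta-B(p)=\frac{\sum_ia_i\theta_i^2-(\sum_i\theta_i)(\sum_ia_i\theta_i)}{n-2}+\frac{a_\bullet\{(\sum_i\theta_i)^2-\|\theta\|^2\}}{2(n-1)(n-2)} .$$

The right side is $O_p(\|W\|\sqrt n\,\delta_n)=o_p(\sqrt V)$.

Now $N(u)/n\to u$ uniformly, and the standard deviation given by (1) is asymptotic to $u(1-u)\sqrt V$. Also

$$\frac{\gamma(1-\gamma)h(u)^2}{u(1-u)}=\rho_w^*(u,\gamma).$$

The limit process is continuous, so the time change from $N(u)$ to $\lfloor nu\rfloor$ does not affect it. This proves the weak convergence.

Taking all $\theta_i=0$ gives the limit of the permutation distribution. The maximum of $Z_w^*$ has a continuous, strictly increasing distribution function, so the critical value converges to $b_\alpha$. The statement about power follows, and monotonicity holds because $\rho_w^*>0$. $\square$

### C.3 Proof of Theorem 4.9

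For part 1, root an MST $T$ at an observation $o$ with the smallest $\theta_o^2$, and let $i'$ denote the parent of $i$. Then

$$B(T)=\sum_{i\ne o}\theta_i^2+\sum_{i\ne o}\theta_i(\theta_{i'}-\theta_i).$$

By the Cauchy–Schwarz inequality,

$$\big|B(T)-\|\theta\|^2\big|\le\frac{\|\theta\|^2}n+\|\theta\|\,L_n\Big(\sum_{e\in T}d_e^2\Big)^{1/2}.$$

The bound is the same for every MST, so it holds for every tie rule. By Chebyshev's inequality, $\|\theta\|^2=\gamma(1-\gamma)n\delta_n\{1+o_p(1)\}$. Condition 4.8 now gives the claim.

For part 2, the pooled sample is independent of $\theta$. The prior mean of $B(p)$ is therefore $\sum_e\psi(d_e)\varphi(d_e)p_e$ for some function $\psi$. On each tie block $d_e$ is constant, and all rules have the same total weight. $\square$

## Supplement D. Proofs of Theorems 5.1 and 5.2

### D.1 Proof of Theorem 5.1

Let $\bar a_i=\sum_j\bar p_{ij}$. By negative correlation, a uniform MST satisfies

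$$E\sum_i\deg_T(i)^2\le\sum_i(\bar a_i^2+\bar a_i)=o(n^2).$$

The squared spectral norm of a tree is at most four times its maximum degree, and is therefore $o_p(n)$.

For independent $T$ and $T'$, the overlap $|T\cap T'|$ has mean $V(\bar p)$. By negative correlation its variance is at most $V(\bar p)$. So it equals $\rho n+o_p(n)$. The centred adjacency matrices satisfy

$$\sum_{i<j}\tilde T_{ij}\tilde T'_{ij}=|T\cap T'|-\frac{\sum_i\deg_T(i)\deg_{T'}(i)}{n-2}+O(1)=\rho n+o_p(n).$$

In the same way, $\sum_{i<j}\tilde T_{ij}^2=n+o_p(n)$. Given the trees, apply Lemma C.1 with $M^j=\tilde T_j/\sqrt n$ and all $\theta_i=0$. Then change time as in Section C.2. $\square$

### D.2 Proof of Theorem 5.2

*Part 1.* It suffices to treat one tie block, with $N$ nodes and $\Delta_G=N-1-\sum_eR_e^2$. Let $T_0$ maximize $\sum_{e\in T_0}R_e$. The maximum is at least the mean over uniform trees, which is $\sum_eR_e^2$. Hence

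$$\sum_{e\notin T_0}R_e\le\Delta_G .$$

Let $X$ be the set of endpoints of edges outside $T_0$; we may assume that it is nonempty. For $x\in X$, let $g_x\ge1$ be the number of such edges at $x$. Let $s_x$ be the degree of $x$ in the smallest subtree of $T_0$ containing $X$. The other vertices of this subtree have degree at least two, so $\sum_{x\in X}s_x\le2|X|$.

Consider the indicator function of $x$ together with those branches of $T_0$ at $x$ that miss $X$. It has energy $g_x+s_x$ and vanishes on $X\setminus\{x\}$. By Dirichlet's principle, every edge at $x$ outside $T_0$ has $R_e\ge1/(g_x+s_x)$. Jensen's inequality now gives

$$2\Delta_G\ge\sum_{x\in X}\frac{g_x}{g_x+s_x}\ge\sum_{x\in X}\frac1{1+s_x}\ge\frac{|X|}3 .$$

A spanning tree has fewer than $|X|\le6\Delta_G$ edges outside $T_0$. Sum over blocks. The bound on $R_w$ follows because each edge contributes between zero and one.

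*Part 2.* Fix the time order. Let $C$ be the set of edges that cross $t$, and let $v$ be the variance of $|T\cap C|$ for a uniform MST $T$. A sum of independent Bernoulli variables has its largest possible value at least its variance above its mean, and its smallest possible value at least its variance below. So $R_1(t)+R_2(t)=n-1-|T\cap C|$ can be moved by at least $v$ in either direction from its mean.

Suppose that $w(t)\le1/2$; the other case is symmetric. Then

$$R_w(t)=w(t)\{R_1(t)+R_2(t)\}+\{1-2w(t)\}R_1(t).$$

The two counts on the right refer to nested sets of edges. The greedy algorithm in each block therefore gives one MST that maximizes both, and another that minimizes both. Thus $R_w(t)$ can be moved by at least $w(t)v$ in either direction from $R_w^{\bar p}(t)$.

It remains to bound $v$ from below. Put $c_{eg}=-\mathrm{cov}\{1(e\in T),1(g\in T)\}\ge0$ for $e\ne g$. Since $|T|$ is constant,

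$$v=\sum_{e\in C,\ g\notin C}c_{eg},\qquad\sum_{e\ne g}c_{eg}=\Delta .$$

Under a random time order, any two distinct edges satisfy $\mathrm{pr}(e\in C,\,g\notin C)\ge c_1$ for large $n$, where $c_1=c_1(x_0,x_1)>0$. Hence $0\le v\le\Delta$ and $Ev\ge c_1\Delta$. It follows that $v\ge c_1\Delta/2$ with probability at least $c_1/2$. $\square$
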